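\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\eps}{\varepsilon}

\title{A Short Regret Analysis for Stochastic Bandits with\\ Delayed Composite Anonymous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $K$-armed bandit with \textit{stochastic delayed composite anonymous feedback (SDCAF)}, each pull generates a random reward that is paid out over $d$ time steps, and the player sees only the total arriving at each step. Garg and Akash gave two phase based algorithms for this problem, with regret $O(\sqrt{KT\log T}+Kd\sqrt{T/\log T})$ and $O(\sqrt{KT\log K}+Kd\log T)$ over $T$ steps. We give a short, self-contained proof of both bounds, for the same algorithms and parameters. On every run, the regret is at most a deterministic term plus a multiple of the total amount by which the estimates overshoot their confidence intervals. The proof uses no good events or stopping times, and it does not need the optimal arm to escape elimination. Its only probabilistic estimate is one integral of Hoeffding's inequality.
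\end{abstract}

\section{Introduction}
In the Multi-Armed Bandit (MAB) problem, a player learns which of several actions is best while paying for every poor choice. The classical model reveals each reward at once, which is often unrealistic. A medicine acts over several days, for example, and the change seen in a patient on one day mixes the effects of several doses.

Pike-Burke et al.\ \cite{PB} studied stochastic rewards that arrive late and are observed only in aggregate. Cesa-Bianchi et al.\ \cite{CGM} studied non-stochastic losses that an adversary divides among several time steps. Garg and Akash \cite{GA} combined stochastic rewards with adversarial division in the SDCAF model. They proved one regret theorem for a version of UCB \cite{ACF} played in blocks, and a stronger one for an elimination algorithm derived from Improved UCB \cite{AO,PB}.

Both proofs in \cite{GA} first obtain a bound in terms of the gaps between the arms and then optimize over a gap threshold. The first proof defines a good event for each arm and tunes three auxiliary parameters. The second invokes Theorem 32 of \cite{PB}, which follows \cite{AO} in accounting separately for each poor arm that survives too long and for each phase in which the optimal arm might be lost.

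We prove both theorems from one lemma, which bounds the expected \emph{overshoot} of an estimate, meaning the amount by which its error exceeds its confidence width. The rest of the argument is deterministic. For UCB, the overshoot is an additive term in the comparison of two indices. For elimination, the best surviving mean drops in each phase by at most the overshoot of that phase. Since these statements hold on every run, we never have to decide whether, when or by which arm the optimal arm was eliminated. Taking expectations gives the worst case bounds directly, with explicit constants.

\subsection{Related Work}
Composite anonymous feedback has since been studied with unknown delays in \cite{WWH} and with submodular rewards in \cite{PA}. Without delays, \cite{PR} prove an $O(\sqrt{KT\log K})$ bound for successive elimination using nested good events, a maximal inequality and summation by parts. The closest recent argument we know is that of \cite{AE} for linear bandits. It locates the first phase in which a confidence bound fails, and charges every later step an amount proportional to the tolerance of that phase. We charge the overshoot itself, so the runs need not be divided according to their first failure.

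Our ingredients have precedents. The bound on the reward crossing the ends of a block is used in \cite{PB,GA}, and its derivation from the undelivered reward appears in \cite{WWH,PA}. Expected overshoots are used for posterior sampling in \cite{RV} and for the index policy MOSS in \cite{GHMS}. Examining each arm at its last selection is a textbook device \cite[Chapter 1]{Sl}. Tracking the best surviving mean comes from Median Elimination \cite{EMM}, and the cutoff at scale $\sqrt{K\log K/T}$ comes from \cite{AO}. Our contribution is to combine these ideas, chiefly in Lemma \ref{L2}, so that they replace the case analysis of \cite{AO,PB}.

\section{Problem Definition}
There are $K\ge2$ arms, forming a set $A$, and $T\ge2$ time steps. The $s$-th pull of arm $i$ generates a reward $Y_{i,s}\in[0,1]$ with distribution $\nu_i$ and mean $\mu_i$. These variables are independent, and are defined whether or not the pull takes place \cite[Section 4.6]{LS}. The reward $R_t$ generated at time $t$ is divided into nonnegative components $R_t^{(0)},\dots,R_t^{(d-1)}$ with sum $R_t$. The division is arbitrary and may be adaptive. At time $t$ the player observes only
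\[
X_t=\sum_{l=0}^{d-1}R_{t-l}^{(l)},
\]
where terms with $t-l<1$ are zero. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i\le1$. Let $N_i$ be the total number of pulls of arm $i$, so that $\sum_iN_i=T$. The regret is $\Reg=\E\sum_i\Delta_iN_i$.

We write $x_+=\max(x,0)$, and $\log$ is the natural logarithm. The only outside result we use is Hoeffding's inequality \cite{Ho}: if $\bar Y$ is the average of $n$ independent $[0,1]$-valued variables with mean $\mu$, then $P(|\bar Y-\mu|>x)\le2e^{-2nx^2}$ for all $x>0$.

\section{Algorithms}
We recall the two algorithms of \cite{GA}. Both play in \emph{blocks} of consecutive pulls of one arm, so that the delay matters only at the two ends of a block. Both stop after step $T$, even in the middle of a block. We write $\hat\mu_{i,m}$ for the average of the observations $X_t$ over the first $m$ blocks of arm $i$.

Algorithm \ref{alg1} gives a block of length $k$ to the arm with the highest index. Algorithm \ref{alg2} gives one block to each active arm, and then discards the arms that trail the leader by more than a tolerance $\eps_m$. The tolerance, called $\tilde\Delta_m$ in \cite{GA}, starts at $1/2$ as in \cite{PB}.

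\medskip
\begin{algorithm}[H]
\caption{Modified UCB \cite{GA}}\label{alg1}
\KwIn{block length $k$, confidence parameter $\delta$}
Set $m_i=0$ and $B_i=\infty$ for all $i\in A$\;
\While{time remains}{
Choose $i$ with the largest $B_i$ and play it $k$ times\;
$m_i\leftarrow m_i+1$ and $B_i\leftarrow\hat\mu_{i,m_i}+\sqrt{2\log(1/\delta)/(m_ik)}$\;
}
\end{algorithm}

\medskip
\begin{algorithm}[H]
\caption{Improved UCB \cite{GA,PB}}\label{alg2}
\KwIn{sample sizes $n_1,n_2,\dots$}
Set $A_1=A$, and $\eps_m=2^{-m}$ for all $m$\;
\For{phases $m=1,2,\dots$ while time remains}{
Play each $i\in A_m$ in one block, until it has $n_m$ pulls in total\;
$A_{m+1}\leftarrow\{i\in A_m:\ \hat\mu_{i,m}+\eps_m\ge\max_{j\in A_m}\hat\mu_{j,m}\}$\;
}
\end{algorithm}
\medskip

For each algorithm we will choose non-random widths $w_m$, and define the overshoots
\[
\xi_{i,m}=\big(|\hat\mu_{i,m}-\mu_i|-w_m\big)_+,\qquad Z_m=\sum_{i\in A}\xi_{i,m}.
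\]
We set $\xi_{i,m}=0$ if arm $i$ never completes $m$ blocks. Thus every estimate that the algorithm computes satisfies
\begin{equation}\label{err}
|\hat\mu_{i,m}-\mu_i|\le w_m+\xi_{i,m}.
\end{equation}

\subsection{Regret Analysis for Algorithm 1}
The following lemma serves both algorithms. It is the only place where the feedback model or the independence of the rewards is used.

\begin{restatable}{lemma}{firstLemma}\label{L1}
Suppose that the first $m$ blocks of arm $i$, whenever they are completed, contain a non-random number $n\ge1$ of pulls. If $L\ge1$ and
\[
w_m\ge\sqrt{\frac{L}{2n}}+\frac{m(d-1)}{n},
\]
then $\E\,\xi_{i,m}\le\min(1,w_m)\,e^{-L}$.
\end{restatable}

The second term of the width covers the delay. What is left is the tail of an ordinary sample mean, which we integrate.

\medskip\noindent
\textbf{Choice of $k$ and $\delta$}: Appendix A of \cite{GA} takes $\delta=T^{-8}$ and $k=\frac d2\sqrt{T/\log T}$, which we round up. Theorem 1 of \cite{GA} writes this choice as $k=O(\sqrt{T/\log T})$. Our argument works for every block length.

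\begin{restatable}{theorem}{firstTheorem}\label{T1}
For every integer $k\ge1$ and every $0<\delta\le T^{-1/2}$, Algorithm \ref{alg1} satisfies
\[
\Reg\le\sqrt{8KT\log(1/\delta)}+Kk+\frac{2(d-1)T}{k}+2K.
\]
In particular, for $\delta=T^{-8}$ and $k=\lceil\frac d2\sqrt{T/\log T}\,\rceil$,
\[
\Reg\le11\sqrt{KT\log T}+\frac{Kd}{2}\sqrt{\frac{T}{\log T}}+3K
=O\Big(\sqrt{KT\log T}+Kd\sqrt{T/\log T}\Big).
\]
\end{restatable}

The proof compares the index of each arm with that of an optimal arm once, at the start of its last block, and sums over the arms. Appendix \ref{AppendixA} proves Lemma \ref{L1} and Theorem \ref{T1}.

\subsection{Regret Analysis for Algorithm 2}
Here we take $w_m=\eps_m/2$. The next lemma is deterministic, and it holds whether or not an optimal arm is still active.

\begin{restatable}{lemma}{secondLemma}\label{L2}
On every run of Algorithm \ref{alg2} that reaches phase $m$, each arm $i\in A_m$ satisfies
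\[
\Delta_i\le4\eps_m+Z_1+\dots+Z_{m-1}.
\]
\end{restatable}

The reason is that a worse arm can eliminate a better one only if their overshoots make up the whole difference between their means.

\medskip\noindent
\textbf{Choice of $n_m$}: With $L_m=\log(T\eps_m^2)$, Appendix B of \cite{GA} takes
\begin{equation}\label{nm}
n_m=\left\lceil\frac{1}{2\eps_m^2}\Big(\sqrt{L_m}+\sqrt{L_m+4\eps_mm(d-1)}\Big)^2\right\rceil .
\end{equation}
We use this formula only while $L_m>2$, and later phases may have any lengths. In this range $L_m/\eps_m^2$ and $m/\eps_m$ increase with $m$, so $n_m$ is nondecreasing. Moreover,
\begin{equation}\label{sched}
\sqrt{\frac{L_m}{2n_m}}+\frac{m(d-1)}{n_m}\le\frac{\eps_m}{2},
\qquad\qquad
\eps_mn_m\le\frac{2L_m}{\eps_m}+4md .
\end{equation}
The first inequality is a quadratic condition on $\sqrt{n_m}$, and \eqref{nm} is its least positive integer solution. The second follows from $(a+b)^2\le2a^2+2b^2$. Both also hold for $n_m+1$, so the extra pull made by the loop in the pseudocode of \cite{GA} is harmless.

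\begin{restatable}{theorem}{secondTheorem}\label{T2}
With $n_m$ as in \eqref{nm}, Algorithm \ref{alg2} satisfies
\[
\Reg\le24\sqrt{KT\log K}+8Kd\log_2T .
\]
\end{restatable}

The proof multiplies the bound of Lemma \ref{L2} by $N_i$, sums over the arms and takes expectations using Lemma \ref{L1}. Appendix \ref{AppendixB} proves Lemma \ref{L2} and Theorem \ref{T2}.

\section{Conclusion and Future Work}
Both regret theorems of \cite{GA} follow from one estimate of the expected overshoot and a short deterministic argument for each algorithm. The same calculations sharpen the delay terms. Taking $\delta=T^{-8}$ and $k=\lceil\sqrt{dT/K}\,\rceil$ in Theorem \ref{T1} gives regret at most $8\sqrt{KT\log T}+3\sqrt{dKT}+3K$. For Algorithm \ref{alg2}, the remark closing Appendix \ref{AppendixB} replaces $Kd\log T$ by $Kd\log d$.

Our route bypasses the gap dependent estimates that are intermediate steps in \cite{GA}, and we have not reproved them. It would be useful to obtain them from overshoots as well, and to decide whether the factor $\log d$ is necessary.

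\appendix

\section{Regret Analysis for Algorithm 1}\label{AppendixA}

\firstLemma*
\begin{proof}
The backlog $Q_t=\sum_{s\le t}(R_s-X_s)$ is the reward generated but not yet delivered after step $t$. Only the last $d-1$ pulls contribute to it, so $0\le Q_t\le d-1$. Over a block $(a,b]$, the generated and observed totals therefore differ by $|Q_b-Q_a|\le d-1$. Hence $\hat\mu_{i,m}$, if it is computed, lies within $m(d-1)/n$ of $\bar Y=\frac1n\sum_{s\le n}Y_{i,s}$.

With $r=\sqrt{L/(2n)}$, this gives $\xi_{i,m}\le(|\bar Y-\mu_i|-r)_+$ on every run. By Hoeffding's inequality,
\[
\E\,\xi_{i,m}\le\int_r^\infty2e^{-2nx^2}\,dx\le\int_r^\infty\frac{2x}{r}\,e^{-2nx^2}\,dx=\frac{e^{-L}}{2nr}.
\]
Finally, $1/(2nr)=1/\sqrt{2nL}\le1$ and $1/(2nr)=r/L\le w_m$.
\end{proof}

\firstTheorem*
\begin{proof}
Put $r(n)=\sqrt{2\log(1/\delta)/n}$, $\beta=(d-1)/k$, $w_m=r(mk)+\beta$ and $Z=Z_1+\dots+Z_T$. Lemma \ref{L1}, with $n=mk$ and $L=4\log(1/\delta)\ge1$, gives $\E Z\le KT\delta^4\le K/T$.

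Consider an arm $i$ with $N_i>k$, and let $n$ be its number of pulls before its last block, so that $N_i-k\le n\le N_i$. Let $*$ be an optimal arm. When that block was chosen, arm $i$ had the largest index, so \eqref{err} gives
\[
\mu^*-\beta-Z\ \le\ B_*\ \le\ B_i\ \le\ \mu_i+2r(n)+\beta+Z .
\]
Thus $\Delta_i\le2r(n)+2(\beta+Z)$, and
\[
\Delta_iN_i\le k+\Delta_in\le k+\sqrt{8N_i\log(1/\delta)}+2(\beta+Z)N_i .
\]
The resulting bound on $\Delta_iN_i$ is trivially true when $N_i\le k$. Sum it over the arms, use $\sum_i\sqrt{N_i}\le\sqrt{KT}$ and take expectations. This proves the first claim.

For the particular parameters, the first term is $8\sqrt{KT\log T}$, the second is at most $\frac{Kd}2\sqrt{T/\log T}+K$, and the third is at most $4\sqrt{T\log T}\le3\sqrt{KT\log T}$.
\end{proof}

\section{Regret Analysis for Algorithm 2}\label{AppendixB}

\secondLemma*
\begin{proof}
For the first phase the claim follows from $\Delta_i\le1$. Now consider a completed phase $m$. Let $u_m$ be the largest true mean in $A_m$, attained by arm $j$. By \eqref{err}, every $i\in A_m$ satisfies
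\begin{equation}\label{pair}
u_m-\mu_i\le(\hat\mu_{j,m}-\hat\mu_{i,m})+\eps_m+Z_m .
\end{equation}
If $j$ survives, then $u_{m+1}=u_m$. If not, take $i$ to be the empirical leader, which survives and makes the bracket less than $-\eps_m$. Either way $u_m-u_{m+1}\le Z_m$. Summing this over the earlier phases, starting from $u_1=\mu^*$, gives
\[
\mu^*-u_m\le Z_1+\dots+Z_{m-1}.
\]
For any $i\in A_{m+1}$ the bracket in \eqref{pair} is at most $\eps_m$, so $u_m-\mu_i\le2\eps_m+Z_m=4\eps_{m+1}+Z_m$. Adding the last two bounds gives the claim for phase $m+1$.
\end{proof}

\secondTheorem*
\begin{proof}
Let $\lambda=3\sqrt{K\log K/T}$. Since $K\ge2$, we have $e^2<T\lambda^2=9K\log K\le K^4$. Let $M$ be the number of indices $m\ge1$ with $\eps_m>\lambda$, and put $Z=Z_1+\dots+Z_M$. Sums and maxima over $m\le M$ are zero if $M=0$.

An arm whose last pull falls in a phase $m\le M$ has $N_i\le n_m$, so Lemma \ref{L2} gives $\Delta_iN_i\le4\eps_mn_m+ZN_i$. An arm pulled after phase $M$ belongs to $A_{M+1}$, so Lemma \ref{L2} gives $\Delta_iN_i\le(4\lambda+Z)N_i$. Hence, on every run,
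\begin{equation}\label{path}
\sum_i\Delta_iN_i\le4K\max_{m\le M}\eps_mn_m+4\lambda T+TZ .
\end{equation}
For $m\le M$ we have $L_m>2$. By Lemma \ref{L1} and the first inequality in \eqref{sched},
\[
T\,\E Z\le TK\sum_{m\le M}\frac{\eps_m}{2}\cdot\frac{1}{T\eps_m^2}=K\sum_{m\le M}2^{m-1}\le\frac K\lambda .
\]
The function $\log(Tx^2)/x$ decreases where $Tx^2\ge e^2$, and $L_m>0$ implies $m\le\frac12\log_2T$. So for $m\le M$ the second inequality in \eqref{sched} gives
\begin{equation}\label{cost}
\eps_mn_m\le\frac{2\log(T\lambda^2)}{\lambda}+4md\le\frac{8\log K}{\lambda}+2d\log_2T .
\end{equation}
Taking expectations in \eqref{path}, and using $K/\lambda\le\frac12\sqrt{KT\log K}$, we obtain
\[
\Reg\le\frac{32K\log K}{\lambda}+4\lambda T+\frac K\lambda+8Kd\log_2T
\le\Big(\frac{32}{3}+12+\frac12\Big)\sqrt{KT\log K}+8Kd\log_2T .\qedhere
\]
\end{proof}

\noindent\textbf{Remark.} The inequality $\log_2y\le y$ at $y=2^m/d$ gives $md\le d\log_2d+2^m\le d\log_2d+1/\lambda$ for $m\le M$. Using this in \eqref{cost} shows that the same algorithm also satisfies $\Reg\le32\sqrt{KT\log K}+16Kd\log_2d$.

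\end{document}
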